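# A Short Regret Analysis for Bandits with Delayed, Aggregated Anonymous Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the stochastic $K$-armed bandit in which rewards arrive after random delays and the player sees only the total arriving in each round. Pike-Burke, Agrawal, Szepesvári and Grünewälder proved that this feedback costs only an additive term in the regret when the expected delay is known. We give a short proof of their theorem, for their algorithm and their exact phase lengths, using only the inequalities of Markov and Hoeffding. One further lemma removes the logarithmic factor from the delay term under the same assumption. It also yields their separate bounds for delays of bounded support and of bounded variance.

## 1. Introduction

In a stochastic multi-armed bandit, a player chooses one of $K$ arms in each of $T$ rounds and learns from the rewards. In applications such as advertising, rewards come late and carry no label: a shop sees today's sales, but not the advert behind each one. Pike-Burke et al. (2018), henceforth PASG, modelled this as *delayed, aggregated anonymous feedback* and proposed an elimination algorithm called ODAAF. Their main result (their Theorem 2) bounds its expected regret by

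$$\sum_{j:\Delta_j>0}O\left(\frac{\log(T\Delta_j^2)}{\Delta_j}+\log(1/\Delta_j)\,\mathbb E[\tau]\right),$$

where $\Delta_j$ is the gap of arm $j$ and $\mathbb E[\tau]$ is the expected delay.

The difficulty is that ODAAF plays each arm in blocks whose endpoints depend on earlier rewards and delays. PASG follow the rewards that cross these random endpoints. This takes two martingales, Freedman's inequality and six auxiliary lemmas, followed by a case analysis of wrong eliminations. We show that the dependence need not be analysed at all.

| Assumption on the delay | Worst-case delay term in PASG | In this paper |
|---|---|---|
| Known mean | $K\mathbb E[\tau]\log T$ | Reproved in Section 4.1; reduced to $K\mathbb E[\tau]$ in Section 4.2 |
| Known mean and a moderate known bound | $K\mathbb E[\tau]$ | Corollary 8 |
| Known mean and variance | $K\mathbb E[\tau]+K\mathbb V(\tau)$ | Corollary 9 |

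*Table 1. In each case the other term of the regret is $\sqrt{KT\log K}$.*

### 1.1 Our Techniques and Results

Call the reward that has been generated but not yet delivered the *backlog*. Over any block of rounds, the observed and generated totals differ by the change in the backlog. With probability at least $1-1/T$, the backlog is $O(\mathbb E[\tau]+\log T)$ in every round at once, so it does not matter how the endpoints were chosen.

This bound looks too crude, because the theorem contains $\log(T\Delta_j^2)$ rather than $\log T$. However, an estimate in phase $m$ uses only $m$ blocks, and in every phase that can be completed,

$$m\log T\le 2^m\log(T4^{-m}).$$

The right side is of the order of the sampling noise that the algorithm already tolerates. This gives the confidence bounds. The regret bound then follows by considering only the first phase in which one of them fails.

Section 4.1 contains the whole proof of the main theorem. Section 4.2 adds an alternating-sum argument, which shows that the bias accumulated over all $m$ blocks is $O(\mathbb E[\tau])$ rather than $O(m\mathbb E[\tau])$. To our knowledge, the resulting regret bound is new when only the mean delay is assumed finite.

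### 1.2 Related Work

The model and the algorithm are due to PASG, who build on the Improved UCB algorithm of Auer and Ortner (2010). Their Appendix F bounds the error per block by $d$ when delays never exceed $d$, and Garg and Akash (2019) apply that argument to composite rewards. Our main proof extends it to unbounded delays. The idea that incoming and outgoing rewards nearly cancel, used in Section 4.2, comes from PASG's Proposition 4.

Our Lemma 1 is a version of Lemma 2 of Joulani et al. (2013), who used it for non-anonymous feedback. The backlog identity appears in Wang et al. (2021), who analyse a different algorithm that needs no knowledge of the delays. The closest argument to ours is that of Pedramfar and Aggarwal (2023). They combine the identity with Bernstein's inequality and a union bound over the block endpoints of an explore-then-commit algorithm for submodular bandits. There the endpoints are fixed in advance and the regret is of order $T^{2/3}$.

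Splitting the regret at the first failure is a device of Perchet and Rigollet (2013), also used for linear bandits in arXiv:2612.23457. What we add for the main theorem is the observation that these elementary tools suffice, without altering the phase lengths or weakening the bound. We prove everything we take from these papers.

### 1.3 Organization

Section 2 sets up the model and Section 3 recalls the algorithm. Section 4 contains the results and their proofs, and Section 5 concludes.

## 2. Problem Definition

There are $K\ge2$ arms and $T\ge2$ rounds. Arm $j$ has a reward distribution on $[0,1]$ with mean $\mu_j$. Put $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$. Several arms may be optimal.

In round $t$ the player chooses an arm $J_t$ using past observations. A reward $R_t$ is drawn afresh from that arm's distribution. Independently, a delay $\tau_t\in\{0,1,\dots\}$ is drawn. As in PASG, the delays are i.i.d. copies of a variable $\tau$ whose law is the same for all arms. The player observes only

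$$X_t=\sum_{s=1}^tR_s\,\mathbb I\{s+\tau_s=t\}.$$

**Regret definition.** The regret is $\mathfrak R_T=\sum_{t=1}^T\Delta_{J_t}$.

**Assumption on the delay distribution.** The following is in force throughout.

**Assumption 1.** The algorithm knows a finite number $D\ge\mathbb E[\tau]$.

Write $q_l=\mathbb P(\tau>l)$. This sequence is nonincreasing, and $\sum_{l\ge0}q_l=\mathbb E[\tau]\le D$.

We also write $\overline{\log}\,x=\max\{1,\log x\}$. The logarithms in PASG's $O(\cdot)$ bounds are to be read this way, as their explicit bound contains the terms $480/\Delta_j$ and $\log(4/\Delta_j)$.

## 3. The Algorithm

**Algorithm overview.** ODAAF takes integers $0=n_0<n_1<n_2<\cdots$ and uses tolerances $\varepsilon_m=2^{-m}$, written $\tilde\Delta_m$ in PASG. The first active set $\mathcal A_1$ contains every arm. Until the horizon is reached, phase $m=1,2,\dots$ runs as follows.

1. *Bridge (optional, for $m\ge2$).* Play one arm of $\mathcal A_m$ for $n_{m-1}-n_{m-2}$ rounds and ignore the observations.
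2. *Play.* Play each $j\in\mathcal A_m$ for a block of $n_m-n_{m-1}$ consecutive rounds and record the observations.
3. *Eliminate.* For $j\in\mathcal A_m$, let $\bar X_{m,j}$ be the average of the $n_m$ observations recorded for $j$ so far. Set
$$\mathcal A_{m+1}=\Big\{j\in\mathcal A_m:\ \bar X_{m,j}+\varepsilon_m\ge\max_{k\in\mathcal A_m}\bar X_{m,k}\Big\}.$$

PASG count the bridge as the end of the previous phase, which gives the same sequence of plays. Our results hold with or without it.

We may draw the rewards in advance, with one i.i.d. sequence for the recorded plays of each arm and another for its bridge plays. This standard construction leaves the law of the process unchanged.

**Choice of $n_m$.** Put $L_m=\overline{\log}(T\varepsilon_m^2)$. Call $\bar X_{m,j}$ *bad* if it is computed and $|\bar X_{m,j}-\mu_j|>\varepsilon_m/2$. Let $M$ be the first phase with a bad estimate, with $M=\infty$ if there is none. We will choose $n_m$ so that the following property holds.

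> **(G)** There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le2/T$ such that, for all $m$ and $j$,
> $$\mathbb P\big(\mathcal E,\ M=m,\ \bar X_{m,j}\text{ is bad}\big)\le\frac{2}{(T\varepsilon_m^2)^2}.$$

## 4. Regret Analysis

### 4.1 Known and Bounded Expected Delay

**Choice of $n_m$.** We require

$$\frac{n_m\varepsilon_m}{2}\ \ge\ \sqrt{2n_mL_m}+3mD. \tag{1}$$

By the AM–GM inequality, (1) holds whenever $n_m\ge8L_m/\varepsilon_m^2+12mD/\varepsilon_m$. It also holds for the exact choice in PASG's Appendix B,

$$n_m=\left\lceil\varepsilon_m^{-2}\Big(\sqrt{2L_m}+\sqrt{2L_m+\tfrac83\varepsilon_mL_m+6\varepsilon_mmD}\Big)^2\right\rceil. \tag{2}$$

Indeed, (2) gives $(\varepsilon_m\sqrt{n_m}-\sqrt{2L_m})^2\ge2L_m+6\varepsilon_mmD$, which expands to (1).

**Estimation of error bounds.** The backlog after round $t$ is

$$P_t=\sum_{s=1}^tR_s\,\mathbb I\{\tau_s>t-s\},\qquad P_0=0.$$

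**Lemma 1.** *With probability at least $1-1/T$, we have $0\le P_t\le3D+\frac98\log T$ for all $t\le T$.*

*Proof.* We have $0\le P_t\le G_t:=\sum_{s=1}^t\mathbb I\{\tau_s>t-s\}$. These indicators are independent, so

$$\mathbb E\big[6^{G_t}\big]=\prod_{l=0}^{t-1}(1+5q_l)\le e^{5D}\le6^{3D}.$$

By Markov's inequality, $\mathbb P(G_t>3D+2\log_6T)\le T^{-2}$. Sum over $t$ and use $2/\log6<9/8$. $\square$

**Lemma 2.** *If (1) holds for all $m$, then (G) holds.*

*Proof.* Let $\mathcal E$ be the event of Lemma 1, and fix $m$ and $j$. We may assume $n_m\le T$, since otherwise $\bar X_{m,j}$ is never computed.

By (1), $n_m\ge8L_m/\varepsilon_m^2$, so $T\varepsilon_m^2\ge8L_m\ge8$. Hence $L_m=\log(T\varepsilon_m^2)>2$, and therefore $T\varepsilon_m^2\ge16$. It follows that

$$\log T=L_m+m\log4\le\tfrac{m+2}{2}L_m. \tag{3}$$

Since $m(m+2)\le2^{m+1}$, we obtain $m\log T\le L_m/\varepsilon_m\le\sqrt{n_mL_m/8}$.

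Let $S$ be the sum of the first $n_m$ rewards drawn in advance for the recorded plays of $j$, minus $n_m\mu_j$. Hoeffding's (1963) inequality states that $\mathbb P(|S|>x)\le2e^{-2x^2/n_m}$ for $x>0$. In particular,

$$\mathbb P\big(|S|>\sqrt{n_mL_m}\big)\le\frac{2}{(T\varepsilon_m^2)^2}. \tag{4}$$

Suppose $\bar X_{m,j}$ is computed, and let $(a_i,b_i]$ be the block of arm $j$ in phase $i$. Summing the identity $X_t=R_t+P_{t-1}-P_t$ over these blocks gives

$$n_m(\bar X_{m,j}-\mu_j)=S+\sum_{i=1}^m(P_{a_i}-P_{b_i}). \tag{5}$$

On $\mathcal E$, and outside the event in (4), the absolute value of (5) is at most

$$\sqrt{n_mL_m}+m\big(3D+\tfrac98\log T\big)\ \le\ 1.4\sqrt{n_mL_m}+3mD\ \le\ \frac{n_m\varepsilon_m}{2}.$$

So the estimate is not bad. $\square$

The proof shows that every completed phase has $T\varepsilon_m^2\ge16$. For $T\ge11$, every phase that starts therefore has $T\varepsilon_m^2\ge e$, and truncating the logarithm in (2) does not alter PASG's algorithm.

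**Regret bounds.** For a suboptimal arm $j$, let $m_j$ be the largest $m$ with $\Delta_j\le4\varepsilon_m$. Then

$$1/\varepsilon_{m_j}\le4/\Delta_j,\qquad m_j\le\log_2(4/\Delta_j),\qquad L_{m_j}\le\overline{\log}(T\Delta_j^2). \tag{6}$$

**Lemma 3.** *Suppose that (G) holds and that $n_m\ge\varepsilon_m^{-2}$ for all $m$. Then, for every $\lambda\ge0$,*

$$\mathbb E[\mathfrak R_T]\le2+\lambda T+\sum_{j:\Delta_j>\lambda}2\Delta_jn_{m_j}+\sum_{j:\Delta_j>0}\frac{128}{\max\{\Delta_j,\lambda\}}.$$

*Proof.* Suppose all optimal arms are active in a completed phase $m$, and no estimate of that phase is bad. The elimination rule then keeps every optimal arm, and keeps only arms with gap at most $2\varepsilon_m=4\varepsilon_{m+1}$. By induction, in every phase $m\le M$,

$$\mathcal A_m\text{ contains all optimal arms, and only arms with }\Delta_j\le4\varepsilon_m. \tag{7}$$

The event $\mathcal E^c$ adds at most $2$ to the expected regret. On $\mathcal E$, divide the rounds into three groups.

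*Rounds with gap at most $\lambda$.* These cost at most $\lambda T$.

*Other rounds in phases up to $M$.* By (7), arm $j$ appears here only in phases up to $m_j$. It is thus played at most $2n_{m_j}$ times, bridges included. This gives the first sum.

*Other rounds after phase $M$.* These use arms of $\mathcal A_M$, so they cost at most $4T\varepsilon_M$ in total. They exist only if $M$ belongs to

$$I=\{m:\ \lambda<\Delta_j\le4\varepsilon_m\text{ for some }j\}.$$

Fix $m\in I$ with $\mathbb P(M=m)>0$, and let $k_m\ge1$ be the number of arms with $0<\Delta_j\le4\varepsilon_m$. When $M=m$, every optimal arm has been played at least $n_m$ times. So the number of optimal arms is between $1$ and $T/n_m\le T\varepsilon_m^2$. Hence at most $k_m+T\varepsilon_m^2\le2k_mT\varepsilon_m^2$ arms have gap at most $4\varepsilon_m$. By (7), (G) and a union bound over these arms,

$$\mathbb P(\mathcal E,\ M=m)\le\frac{4k_m}{T\varepsilon_m^2}.$$

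The expected cost of the third group is therefore at most

$$\sum_{m\in I}16k_m2^m\ \le\ 16\sum_{j:\Delta_j>0}\ \sum_{m:\,2^m\le4/\max\{\Delta_j,\lambda\}}2^m\ \le\ \sum_{j:\Delta_j>0}\frac{128}{\max\{\Delta_j,\lambda\}}.\qquad\square$$

**Theorem 4** (PASG, Theorem 2). *Under Assumption 1, let $n_m$ be given by (2). More generally, let $n_m=O(L_m/\varepsilon_m^2+mD/\varepsilon_m)$ satisfy (1). Then*

$$\mathbb E[\mathfrak R_T]\le\sum_{j:\Delta_j>0}O\left(\frac{\overline{\log}(T\Delta_j^2)}{\Delta_j}+D\,\overline{\log}(1/\Delta_j)\right).$$

*Proof.* Apply Lemmas 2 and 3 with $\lambda=0$, and bound $\Delta_jn_{m_j}$ using (6). The constant $2$ is absorbed by any term of the sum. If the sum is empty, the regret is zero. $\square$

**Corollary 5** (PASG, Corollary 3). *In the setting of Theorem 4,*

$$\mathbb E[\mathfrak R_T]=O\big(\sqrt{KT\log K}+KD\log T\big).$$

*Proof.* Take $\lambda=\sqrt{K\log K/T}$ in Lemma 3. If $\Delta_j=r\lambda$ with $r>1$, then

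$$\overline{\log}(T\Delta_j^2)\le\overline{\log}(T\lambda^2)+2\log r\le2r\,\overline{\log}(K\log K),$$

and also $1/\Delta_j\le\sqrt T$. By (6), each arm contributes $O(\lambda^{-1}\log K+D\log T)$ to the two sums. Add these contributions to $2+\lambda T$. $\square$

### 4.2 Removing the Logarithmic Factor

**Choice of $n_m$.** We now drop the factor $m$ from the delay term and require only

$$n_m\ge52\left(\frac{L_m}{\varepsilon_m^2}+\frac{D}{\varepsilon_m}\right). \tag{8}$$

**Estimation of error bounds.** Lemma 2 bounded the $m$ differences in (5) one at a time. Here we use the cancellation among their terms.

**Lemma 6.** *If (8) holds for all $m$, then (G) holds.*

*Proof.* Put $g_s=\Delta_{J_s}$ for $s\ge1$, and $g_s=\mu^*$ for $s\le0$. For $0\le t\le T$ we have $P_t=\mu^*\mathbb E[\tau]-h_t+\xi_t$, where

$$h_t=\sum_{s=-\infty}^tg_sq_{t-s},\qquad \xi_t=\sum_{s=1}^t\big(R_s\mathbb I\{\tau_s>t-s\}-\mu_{J_s}q_{t-s}\big).$$

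The constant $\mu^*\mathbb E[\tau]$ cancels in (5), which leaves a noise term and a drift term.

*Noise.* Fix $t$. Given all rewards and delays drawn before round $s$, the $s$th summand of $\xi_t$ has mean zero and variance at most $q_{t-s}$. It also lies in $[-1,1]$. Since $e^x\le1+x+x^2$ on $[-1,1]$, conditioning successively gives $\mathbb E[e^{\pm\theta\xi_t}]\le e^{\theta^2D}$ for $0<\theta\le1$. Let

$$B=\min_{0<\theta\le1}\Big(\theta D+\frac{2\log T}{\theta}\Big),\qquad \mathcal E=\{|\xi_t|\le B\text{ for all }t\le T\}.$$

Markov's inequality at the minimizing $\theta$ and a union bound give $\mathbb P(\mathcal E^c)\le2/T$.

Now fix $m$ and $j$, and suppose that $\mathcal E$ holds, $M=m$, and $\bar X_{m,j}$ is computed. As $8L_m/\varepsilon_m^2\le n_m\le T$, statements (3), (4) and (5) remain valid. Taking $\theta=1/m$, the total contribution of $\xi$ to (5) has absolute value at most

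$$2mB\le2D+4m^2\log T\le2D+12L_m/\varepsilon_m,$$

by (3) and the inequality $m^2(m+2)\le6\cdot2^m$.

*Drift.* List the endpoints $a_1,b_1,\dots,a_m,b_m$ as $t_1\le\dots\le t_{2m}$, and put $t_0=-\infty$. The contribution of $h$ to (5) is

$$\sum_{k=1}^{2m}(-1)^kh_{t_k}=\sum_{k=1}^{2m}\ \sum_{t_{k-1}<s\le t_k}g_s\sum_{r=k}^{2m}(-1)^rq_{t_r-s}.$$

The innermost sum alternates, with terms of nonincreasing size, so its absolute value is at most $q_{t_k-s}$. The $k$th interval thus contributes at most $D$ times the largest $g_s$ in that interval.

For $k=1$ we use $g_s\le1$. For $k\in\{2i,2i+1\}$ we have $s>a_i$, so $J_s\in\mathcal A_i$. Then $g_s\le4\varepsilon_i$ by (7), whose proof did not use (G). The drift therefore has absolute value at most

$$D\Big(1+8\sum_{i\ge1}\varepsilon_i\Big)=9D.$$

*Combining the terms.* Outside the event in (4), we have $|S|\le\sqrt{n_mL_m}\le n_m\varepsilon_m/4+L_m/\varepsilon_m$. By (5) and (8),

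$$n_m|\bar X_{m,j}-\mu_j|\le\frac{n_m\varepsilon_m}{4}+\frac{13L_m}{\varepsilon_m}+11D\le\frac{n_m\varepsilon_m}{2}.$$

So the estimate is not bad. $\square$

**Regret bounds.**

**Theorem 7.** *Under Assumption 1, let $n_m=O(L_m/\varepsilon_m^2+D/\varepsilon_m)$ satisfy (8). Then*

$$\mathbb E[\mathfrak R_T]\le\sum_{j:\Delta_j>0}O\left(\frac{\overline{\log}(T\Delta_j^2)}{\Delta_j}+D\right)\qquad\text{and}\qquad\mathbb E[\mathfrak R_T]=O\big(\sqrt{KT\log K}+KD\big).$$

*Proof.* By (6), $\Delta_jn_{m_j}=O\big(\overline{\log}(T\Delta_j^2)/\Delta_j+D\big)$. Apply Lemmas 6 and 3, first with $\lambda=0$ and then with $\lambda$ as in Corollary 5. $\square$

### 4.3 Delay with Bounded Support or Bounded Variance

In their main text, PASG give the phase lengths for these two cases with sufficiently large constants $C_i$. We use the same form, rounded up, with $C_1,C_2\ge52$ and $C_3,C_4\ge0$. We do not treat the smaller numerical constants that their appendices give for these two cases.

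**Corollary 8** (PASG, Theorem 6 and Corollary 7). *Suppose $\tau\le d$, let $D=\mathbb E[\tau]$, and take*

$$n_m=\left\lceil\frac{C_1L_m}{\varepsilon_m^2}+\frac{C_2D}{\varepsilon_m}+\min\Big\{md,\ \frac{C_3L_m}{\varepsilon_m^2}+\frac{C_4mD}{\varepsilon_m}\Big\}\right\rceil.$$

*Then*

$$\mathbb E[\mathfrak R_T]\le\sum_{j:\Delta_j>0}O\left(\frac{\overline{\log}(T\Delta_j^2)}{\Delta_j}+D+\min\Big\{d,\ \frac{\overline{\log}(T\Delta_j^2)}{\Delta_j}+D\,\overline{\log}(1/\Delta_j)\Big\}\right).$$

*If $d\le\sqrt{T\log K/K}+D$, then $\mathbb E[\mathfrak R_T]=O(\sqrt{KT\log K}+KD)$.*

*Proof.* Condition (8) holds, so we argue as for Theorem 7. The minimum in $n_m$ produces the minimum in the bound, by (6) and $\Delta_jm_j\le4m_j2^{-m_j}\le2$. It adds $O(Kd)$ to the worst-case bound. $\square$

**Corollary 9** (PASG, Theorem 8 and Corollary 9). *Suppose $\mathbb V(\tau)<\infty$, and take*

$$n_m=\left\lceil\frac{C_1L_m}{\varepsilon_m^2}+\frac{C_2(\mathbb E[\tau]+\mathbb V(\tau))}{\varepsilon_m}\right\rceil.$$

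*Then both bounds of Theorem 7 hold with $D=\mathbb E[\tau]+\mathbb V(\tau)$.*

*Proof.* This value of $D$ satisfies Assumption 1, so Theorem 7 applies. $\square$

## 5. Conclusion

The main theorem of PASG follows from a uniform bound on the backlog, Hoeffding's inequality, and an account of the first bad phase. The uniform bound is affordable because each estimate uses so few blocks. An alternating sum then reduces the delay term to $O(K\mathbb E[\tau])$, with no need for a bridge period, bounded support or finite variance. That cancellation relies on the arms sharing one delay distribution, and we leave open whether the improved bound holds when they do not.
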